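# AutoBFGS without a Threshold: Failure of BFGS on a Smooth Convex Function

Claude

*Autonomous unpublished manuscript*

## Abstract

BFGS with a Wolfe line search converges on smooth convex functions with compact sublevel sets. AutoBFGS replaces the line search by a learning rate that is carried from one iteration to the next, and its convergence was left open. We show that the answer depends on a line of pseudocode that looks like a floating-point guard: the update is skipped unless $y^Ts>\tau=10^{-12}$. For $\tau=0$, which gives the textbook update, we construct an infinitely differentiable convex function of two variables on which the iterates converge to a nonstationary point. For any given random initialization, this happens with probability as close to one as desired. The same holds for BFGS with warm-started Armijo backtracking. For every $\tau>0$ we prove convergence, but show that the nonasymptotic guarantee of AutoGD has no counterpart at any rate.

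## 1 INTRODUCTION

A line search can require many function evaluations, and a natural saving is to start it near the learning rate that was accepted last. Surjanovic, Bouchard-Côté and Campbell [1] build AutoGD on this idea. The method compares the rates $c^{-1}\gamma$, $\gamma$ and $c\gamma$ and keeps the best one that passes an Armijo test. They prove that its gradients tend to zero on every $L$-smooth objective that is bounded below, with a nonasymptotic bound that covers convex objectives. They also apply the rule along the BFGS direction. The resulting method, AutoBFGS, performs very well in their experiments, and they leave its analysis open.

There is good reason to expect convergence on convex functions. The learning rate rule converges along gradients, and BFGS converges under a Wolfe line search by a theorem of Powell [2].

In this work we show that the combination can fail. With the textbook update, AutoBFGS can converge to a nonstationary point of a smooth convex function in the plane (Theorem 2). Random initialization does not help, and dimension two is the smallest possible. A positive threshold on $y^Ts$ restores convergence (Theorem 3), but not a uniform rate (Corollary 4).

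**Related work.** Powell's theorem [2] uses the Wolfe curvature condition. Byrd and Nocedal [3] allow backtracking from a unit step when the objective is strongly convex. The classical smooth counterexamples for BFGS, due to Dai [4, 5] and Mascarenhas [6], are nonconvex, and their iterates approach a cycle from specially chosen initial data. Diao [7] gives recent counterexamples for arbitrary strong Wolfe constants. Xie [8] studies failure of BFGS on convex objectives, mainly nonsmooth ones, and Liu et al. [9] prove nonconvergence for the DFP update. To our knowledge, Theorem 2 is the first example in which BFGS with a backtracking-type search converges to a nonstationary point of a smooth convex function.

Newton's method with a line search is known to admit nonstationary limits [10, 11]. Our mechanism is different, since it relies on the memory of both the matrix and the learning rate. Bolte and Pauwels [12] also assemble smooth convex counterexamples from infinitely many scales. Our positive result uses Powell's trace and determinant argument, as adapted to skipped updates by Li and Fukushima [13].

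## 2 SETUP

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ with $\min f=0$. Fix $c>1$ and $0<\eta<1$; this includes all the values allowed in [1].

Given a point $x$ with $g=\nabla f(x)\ne0$ and a positive definite matrix $H$, a learning rate $\alpha>0$ is *feasible* if
$$f(x-\alpha Hg)\le f(x)-\eta\alpha\, g^THg .$$
The pseudocode in [1] calls the AutoGD step along $-Hg$ without restating the Armijo test, and we use this standard directional form. A rate $\alpha$ is *safe* if every rate in $(0,\alpha]$ is feasible and $\alpha'\mapsto f(x-\alpha'Hg)$ is strictly decreasing on $[0,\alpha]$.

## 3 AUTOBFGS

The method starts from $(x_0,\gamma_0)$ and $H_0=I$, and has a threshold $\tau\ge0$. It stays put at a stationary point. Otherwise, one iteration from $(x,\gamma,H)$ is as follows.

1. If none of $c^{-1}\gamma,\gamma,c\gamma$ is feasible, set $\gamma\leftarrow c^{-2}\gamma$ and end the iteration.
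2. Otherwise make a *move*. Take the feasible candidate $\alpha$ with the lowest objective value, breaking ties toward the smallest. Set $s=-\alpha Hg$ and $y=\nabla f(x+s)-g$, then $x\leftarrow x+s$ and $\gamma\leftarrow\alpha$.
3. If $\rho=y^Ts>\tau$, set
$$H\leftarrow\Big(I-\frac{sy^T}{\rho}\Big)H\Big(I-\frac{ys^T}{\rho}\Big)+\frac{ss^T}{\rho}.$$

The main text of [1] prescribes the usual update, which is the case $\tau=0$. The pseudocode in its supplement has $\tau=10^{-12}$.

We also consider *warm-started backtracking*, which takes the first feasible rate among $c\gamma,\gamma,c^{-1}\gamma,\dots$. Our construction uses only two properties that these rules share.

**Lemma 1.** *Under either rule, a move from a nonstationary point occurs after finitely many trials. Let $\alpha$ be its rate, and let $\alpha^-$ be the rate of the previous move, or $\gamma_0$ if there is none. Then:*

- *(R1) $\alpha$ is feasible, and $\alpha=c^i\alpha^-$ for an integer $i\le1$.*
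- *(R2) If $\alpha<c\alpha^-$, then $c\alpha$ is not safe.*

*In particular, $\alpha=c\alpha^-$ whenever $c\alpha^-$ is safe.*

### 3.1 Importance of the threshold

**Theorem 2.** *Fix $d\ge2$, $\epsilon\in(0,1)$, and any distribution of $(x_0,\gamma_0)$ on $\mathbb R^d\times(0,\infty)$. There is a convex, $1$-smooth, infinitely differentiable $f$, with compact sublevel sets and $\min f=0$, such that with probability at least $1-\epsilon$ AutoBFGS with $\tau=0$ satisfies the following:*

- *It makes infinitely many moves, all with $y^Ts>0$, so no update is skipped.*
- *The iterates converge to a point $x_\infty$ with $\nabla f(x_\infty)\neq0$.*
- *$f(x_\infty)\ge(1-\epsilon)f(x_0)>0$.*

*The same statement holds for BFGS with warm-started backtracking.*

We describe the mechanism here and give all proofs in the supplement. In suitable coordinates $(u,z)$, there are vertical strips that accumulate at a vertical *wall*, beyond which the objective rises. The gradient in strip $k$ is $(G_k,1+\lambda_kz)$, where $G_k$ and $\lambda_k$ are tiny and positive. The search direction is $-(r,1)$ with $r$ large. The iterates therefore approach the wall while barely descending. Only discarded trial points pass the wall, so the BFGS update never learns of it.

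This can continue only if $r$ keeps growing. Each update inside strip $k$ increases $r$ by an amount proportional to $G_k\lambda_k$, *however short the move is*. It is therefore enough to force very many very short moves.

The carried learning rate supplies these moves. In an even strip, $\lambda_k$ is extremely small, so $H$ becomes huge and the learning rate collapses. In the following odd strip, $H$ shrinks at once, but the rate needs about $\log_c(\lambda_{k+1}/\lambda_k)$ moves to recover. Those moves go almost nowhere, and together they turn the direction far enough for the next two strips.

## 4 THEORY

### 4.1 Asymptotics

The next result shows that Theorem 2 needs both $\tau=0$ and $d\ge2$. It also gives a safeguard that does not depend on the scale of $f$.

**Theorem 3.** *Let $f$ be $L$-smooth with compact sublevel sets. From every initialization, AutoBFGS satisfies $\liminf_t\|\nabla f(x_t)\|=0$ in each of the following cases:*

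- *(a) $\tau>0$;*
- *(b) $f$ is convex, and the test $\rho>\tau$ is replaced by $\rho\ge\sigma|g^Ts|$ for a fixed $\sigma>0$;*
- *(c) $f$ is convex, $d=1$ and $\tau=0$.*

*In each case, if $f$ is convex then $f(x_t)\to0$.*

Thus, for $d\ge 2$, AutoBFGS minimizes every smooth convex function with compact sublevel sets if and only if $\tau>0$. The form of the safeguard matters. A test $\rho\ge\sigma\|y\|^2$ with $\sigma\le1$ does not prevent the failure in Theorem 2, because every move on a convex $1$-smooth function passes it.

### 4.2 Nonasymptotics

On convex $L$-smooth functions, AutoGD satisfies
$$\min_{t\le T}\|\nabla f(x_t)\|^2\le \frac{C\,L\,f(x_0)}{T-t_0}\qquad(T>t_0),$$
where $C$ depends only on $c$, and $t_0$ only on $c$ and $\gamma_0L$ [1, Section 4.2]. Rescaling the function of Theorem 2 shows that AutoBFGS has no such bound, even if $1/(T-t_0)$ is replaced by any sequence tending to zero.

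**Corollary 4.** *Fix $d$, $\epsilon$ and the initial distribution as in Theorem 2. There is a $\kappa>0$ such that, for every $\tau\ge0$ and $T\in\mathbb N$, some convex, $1$-smooth, infinitely differentiable $f$ with compact sublevel sets and $\min f=0$ gives*
$$\mathbb P\Big(\min_{t\le T}\|\nabla f(x_t)\|^2\ge\kappa f(x_0)>0\Big)\ge1-\epsilon .$$

## 5 DISCUSSION

The guarantees of AutoGD do not transfer automatically to the BFGS direction. A learning rate that recovers slowly causes only a delay in gradient descent. In BFGS, every move made during the recovery also changes the matrix, and these changes can prevent convergence.

Our example uses scales far below machine precision. It limits what can be proved, and does not conflict with the experiments in [1]. We have not determined the worst-case dependence of the iteration count on $\tau>0$. Our results also leave open AutoLBFGS, and AutoBFGS with $\tau=0$ on strongly convex functions.

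---

# Supplementary Materials

## A Definitions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We fix three convex $C^\infty$ functions.

- $W:\mathbb R\to\mathbb R$ vanishes on $(-\infty,0]$ and has $W''(t)=e^{-1/t}$ for $t>0$. It grows quadratically, and $0<W(t)\le e^{-1/t}$ on $(0,1]$.
- $Q:\mathbb R\to\mathbb R$ equals $z^2/2$ on $[-1,1]$, and $Q''$ has compact support.
- $M(t)=\mathbb E\max_i(t_i+\zeta_i)$ on $\mathbb R^3$, where $\zeta$ has a smooth even density supported in $[-1,1]^3$.

The partial derivatives of $M$ are nonnegative and sum to one, and its derivatives of each positive order are bounded. Also $M(t)\ge\max_it_i$, and $M(t)=t_i$ whenever $t_i\ge t_j+2$ for both $j\ne i$.

## B Proofs

### B.1 Basic behaviour

**Proof of Lemma 1.** Small rates are feasible because $\eta<1$, so a move eventually occurs, and (R1) is immediate. For backtracking, $\alpha<c\alpha^-$ means that $c\alpha$ was tried and found infeasible.

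For AutoBFGS, let $\gamma$ be the baseline at the iteration of the move. If $\alpha\in\{c^{-1}\gamma,\gamma\}$, then $c\alpha$ was a candidate, and if it were safe it would have beaten $\alpha$. If $\alpha=c\gamma$, the preceding iteration cannot have been a rejection, because $c\gamma$ would have been one of its candidates. In that case $\gamma=\alpha^-$. This proves (R2).

The last claim follows because every rate below a safe rate is safe. ∎

We use the standard identities for an update with $\rho>0$. With $B=H^{-1}$ and $q=g^THg$, the new matrix is positive definite and
$$B'=B-\frac{gg^T}{q}+\frac{yy^T}{\rho},\qquad \det B'=\frac{\rho}{\alpha^2q}\det B. \tag{1}$$

In the plane, we describe a state by $p,r,\omega$, where
$$Hg=p\,v,\qquad v=(r,1),\qquad \omega=\det H/p .$$
Primes denote values after a move. When $p>0$, a move has *drop* $h=\alpha p$ and *width* $X=hr$.

**Lemma 5.** *Suppose $p>0$. Write $g-g'=(Y,\Lambda)$, $\theta=rY+\Lambda$ and $J=\Lambda g_1'-Yg_2'$. If $\theta>0$, $v^Tg'>0$ and $JY\le0$, then $\rho=h\theta>0$, and after the update $p'>0$ and*
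$$\frac1{\omega'}=\frac{v^Tg'}{v^Tg}\,\frac1\omega-\frac{JY}{h\theta},\qquad r'=r+\frac{\omega'J}{h},\qquad p'=\frac{\omega}{\omega'}\,\frac{h\,v^Tg}{\theta}. \tag{2}$$

**Proof.** We have $s=-hv$ and $y=-(Y,\Lambda)$, so $\rho=h\theta$. The range of $I-sy^T/\rho$ is spanned by $n=(\Lambda,-Y)$. Hence $H'=(h/\theta)vv^T+\mu nn^T$ for some $\mu$, and $\det H'=\mu h\theta$.

By (1), $\det H'=\omega h\,v^Tg/\theta$. Therefore $\mu=\omega\,v^Tg/\theta^2$, and
$$H'g'=\frac{h\,v^Tg'}{\theta}\,v+\frac{\omega J\,v^Tg}{\theta^2}\,n .$$
The second coordinate is $p'$, and it is positive. Dividing it by $\det H'$ gives the first formula. The first coordinate minus $r$ times the second is $p'(r'-r)=J\det H'/h$, which gives the second formula. The third is $p'=\det H'/\omega'$. ∎

### B.2 The objective

Fix $\Gamma\ge1$ and a small $\ell_0>0$. For $k\ge0$, set
$$\ell_{k+1}=e^{-1/\ell_k^4},\quad w_k=\frac{\ell_{k+2}}4,\quad R_k=\frac4{W(\ell_{k+2})},\quad a_k=R_{k+3}^{-2},\quad \beta=R_1^{-3}.$$
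Then $R_k\ge e^{1/\ell_{k+2}}$, and convexity of $W$ gives $R_{k+1}/R_k\ge\ell_{k+2}/\ell_{k+3}$. The comparisons between these parameters that we use below hold for all $k$ at once when $\ell_0$ is small enough in terms of $c$, $\eta$ and $\Gamma$.

For odd $k\ge1$, set
$$\lambda_k=a_kw_k,\qquad n_k=\frac{20R_{k+2}}{\beta a_k\lambda_k},\qquad \lambda_{k-1}=c^{-n_k}\lambda_k .$$
Set $n_k=0$ for even $k$, and $\lambda_{-1}=\Gamma$. For all $k\ge0$,
$$0<\lambda_k\le a_kw_k,\qquad \lambda_k\le c^{n_k}\lambda_{k-1}. \tag{3}$$

The positions of the strips depend on a sequence $U=(U_k)_{k\ge0}$ with entries in $[1,2]$. Put $b_0=0$, $b_{k+1}=b_k-\ell_kU_k$ and $b_\infty=\lim b_k$, so that $\ell_k\le b_k-b_\infty\le3\ell_k$. Define
$$\psi_k(u,z)=a_kw_k\,M\Big(0,\ \frac{u-b_{k+1}+(\lambda_k/a_k)Q(z)}{w_k},\ \frac{2u-b_k-b_{k+1}}{w_k}\Big),$$
$$F(u,z)=z+W(b_\infty-u)+W(u)+W(z-1)+W(-z-1)+\sum_{k\ge0}\psi_k(u,z).$$
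The $k$th strip is
$$S_k=\{b_{k+1}+\ell_{k+2}\le u\le b_k-\ell_{k+1},\ |z|<1\}.$$

**Lemma 6.** *$F$ is convex, $C^\infty$ and $2$-smooth, with compact sublevel sets. On $S_k$,*
$$\nabla F=(G_k,\,1+\lambda_kz),\qquad G_k=a_k+2\sum_{i>k}a_i\in[a_k,2a_k]. \tag{4}$$
*Let $F_0=F-W(b_\infty-u)$. If $u\le b_k-\ell_{k+1}$, $|z|<1$ and $1\le r\le R_{k+3}$, then*
$$|(r,1)^T\nabla F_0(u,z)-1|\le\ell_k. \tag{5}$$

Note that the formula (4) does not involve $U$.

**Proof.** Each $\psi_k$ is nonnegative. It is convex because $M$ is convex and nondecreasing in each argument. For $|z|\le1$ we have $0\le(\lambda_k/a_k)Q\le w_k/2$, so
$$\psi_k=\begin{cases}0,&u\le b_{k+1}-3w_k,\\ a_k(u-b_{k+1})+\lambda_kz^2/2,&b_{k+1}+3w_k\le u\le b_k-3w_k,\\ a_k(2u-b_k-b_{k+1}),&u\ge b_k+3w_k.\end{cases}$$

For $j\ge1$, the derivatives of $\psi_k$ of order $j$ are bounded by $C_ja_kw_k^{1-j}$, with $C_j$ absolute. Since $a_k\le e^{-1/\ell_{k+2}}$ and $\psi_k(b_\infty,0)=0$, the series converges locally uniformly with all its derivatives. Its Hessian has norm at most one. The $W$ terms add at most one to this norm, and they make $F$ coercive. The three cases above give (4).

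In the region of (5), $F_0=z+\sum_{i\ge k}\psi_i$, where $0\le\partial_u\psi_i\le2a_i$ and $|\partial_z\psi_i|\le\lambda_i$. The left side of (5) is therefore at most $4ra_k\le4/R_{k+3}\le\ell_k$. ∎

**Lemma 7.** *Consider a state in $S_k$ with $u-\frac12\le z\le\frac12$, $p>0$ and $R_k\le r\le R_{k+3}$. Every rate whose endpoint has $u\ge b_\infty$ is safe. Every feasible rate has an endpoint with $u>b_\infty-\ell_{k+2}$.*

**Proof.** Since $r\ge1$, the search ray preserves $u-\frac12\le z\le\frac12$. Hence $|z|<1$ on the ray as long as $u\ge-4\ell_0$.

For $u\ge b_\infty$ we have $F=F_0$. The first claim follows from (5) and $1-\ell_k\ge\eta(1+\ell_k)$.

When the ray reaches $u=b_\infty-\ell_{k+2}$, its drop is at most $1/r$. By (5), $F_0$ has decreased by at most $2/R_k=W(\ell_{k+2})/2$, whereas the wall term has increased by $W(\ell_{k+2})$. So $F$ exceeds its starting value there, and by convexity at all later points of the ray. ∎

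### B.3 Crossing one strip

We run the method on $F$ with $\tau=0$. Let $\alpha_0$ denote the rate of the latest move, or $\gamma_0$ at the start. A state is an *entry state for $S_k$* if:

- (E1) $b_{k+1}+5\ell_{k+1}\le u\le b_k-5\ell_{k+1}$ and $u-\frac12\le z\le\frac12$;
- (E2) $R_k\le r\le R_{k+2}$, and $r\ge2R_{k+1}$ if $k$ is even;
- (E3) $\lambda_{k-1}R_{k+2}^{-2}\le\alpha_0\le\lambda_{k-1}$;
- (E4) $p>0$ and $c\alpha_0pr\le\ell_{k+1}^2$;
- (E5) $|\log(\omega/\beta)|\le2\ell_0+6\sum_{i<k}\ell_i$.

Number the subsequent moves from $S_k$ by $i=1,2,\dots$. Let $\alpha_i$ be the rate of move $i$ and $P_i$ the value of $pr$ before it, so that its width is $X_i=\alpha_iP_i$.

Move $i$ is *short* if $c\alpha_{i-1}P_i\le\ell_{k+1}^2$ and moves $1,\dots,i-1$ are short. Otherwise it is *long*. By (E4), move 1 is short. A long move is *bad* if its endpoint has $u$ within $5\ell_{k+2}$ of $b_{k+1}$ or $b_{k+2}$.

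**Lemma 8.** *From an entry state for $S_k$, the method makes finitely many moves within $S_k$, followed by a long move that either is bad or produces an entry state for $S_{k+1}$. Among these moves:*

- *all except possibly a bad one have $\rho>0$;*
- *every short move has $\alpha_i=c\alpha_{i-1}$;*
- *at most $\ell_{k+1}^{-2}$ are long, and each long move has $\ell_{k+1}^2/4\le X_i\le1$.*

**Proof.** *Step 1: moves within $S_k$.* For such a move, (4) gives $Y=0$, $\theta=\Lambda=\lambda_kh$ and $J=G_k\lambda_kh$. Also $v^Tg'\ge\frac12$. Lemma 5 gives $\rho>0$ and
$$\frac{\omega'}{\omega}=1+\frac{\lambda_kh}{v^Tg'},\qquad r'=r+\omega'G_k\lambda_k,\qquad p'=\frac{v^Tg'}{\lambda_k}.$$
The drops sum to at most one, so $\log\omega$ changes by at most $2\lambda_k\le\ell_k$ in total. By (E5), $\omega$ stays in $[\beta/2,2\beta]$. Hence
$$\tfrac12\beta a_k\lambda_k\le r'-r\le4\beta a_k\lambda_k. \tag{6}$$

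Until the end of Step 3, we consider only the first $n_k+R_{k+2}$ moves. By (6) and (E2), they have $R_k\le r\le82R_{k+2}\le R_{k+3}$, so Lemma 7 and (5) apply. From move 2 onward,
$$\frac1{2\lambda_k}\le p\le\frac2{\lambda_k},\qquad\text{and so}\qquad P_j\ge P_i/4\quad(2\le i\le j). \tag{7}$$

*Step 2: short moves.* Every point of $S_k$ has $u-b_\infty\ge\ell_{k+1}$. For a short move, $c\alpha_{i-1}$ is therefore safe, and it is the chosen rate. If move $j$ is short, then (7) gives $X_i\le4c^{i-j}X_j$ for $2\le i\le j$. Hence
$$X_1+\dots+X_j\le\Big(1+\frac{4c}{c-1}\Big)\ell_{k+1}^2\le\ell_{k+1}.$$
By (E1) and induction on $j$, every short move ends in $S_k$.

A short move $j\ge2$ has $c^j\alpha_0/(2\lambda_k)\le X_j\le\frac12$. By (E3) and (3), there are at most $n_k+2\log_cR_{k+2}$ short moves.

*Step 3: long moves.* If $\alpha_i<c\alpha_{i-1}$, then (R2) and Lemma 7 give $cX_i>\ell_{k+1}$, so $X_i\ge\ell_{k+1}^2$. The first long move also has $X_i\ge\ell_{k+1}^2$ when $\alpha_i=c\alpha_{i-1}$, by definition. At every other long move the rate increases. By (7), all long moves have $X_i\ge\ell_{k+1}^2/4$. Lemma 7 gives $X_i\le1$.

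The strip is at most $2\ell_k$ wide, so at most $1+8\ell_k\ell_{k+1}^{-2}\le\ell_{k+1}^{-2}$ long moves start in it. Together with Step 2, this bounds the number of moves by $n_k+R_{k+2}/2$. The method thus leaves $S_k$ within the range considered in Step 1.

By Lemma 7, every endpoint has $u>b_{k+2}-4\ell_{k+2}$. A long move that is not bad therefore either ends in $S_k$ or satisfies (E1) for $k+1$. Suppose that no bad move occurs, and let move $m$ be the one that enters $S_{k+1}$. By (7) and the bounds on $X_m$,
$$\lambda_kR_{k+3}^{-2}\le\frac{\lambda_k\ell_{k+1}^2}{8R_{k+3}}\le\alpha_m\le\frac{2\lambda_k}{r}\le\lambda_k. \tag{8}$$
This is (E3) for $k+1$.

*Step 4: the direction turns in an odd strip.* Let $k$ be odd. By (R1) and (E3), $\alpha_m\le c^m\lambda_{k-1}=c^{m-n_k}\lambda_k$. With (8), this gives
$$m-1\ge n_k-2\log_cR_{k+3}-1\ge n_k/2,$$
because $n_k\ge1/a_k=R_{k+3}^2$. By (6), just before move $m$,
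$$r\ge\tfrac14n_k\beta a_k\lambda_k=5R_{k+2}. \tag{9}$$

*Step 5: the move into $S_{k+1}$.* For move $m$ and either parity of $k$, (3) and (4) give
$$Y=a_k+a_{k+1}\in[a_k,2a_k],\qquad |\Lambda|\le\lambda_k+\lambda_{k+1}\le Y/4.$$
Hence $\theta\ge rY/2$ and $-2Y\le J<0$. By (5), both $v^Tg$ and $v^Tg'$ are within $\ell_k$ of one. Lemma 5 applies, so $\rho>0$, and
$$0<-\frac{JY}{h\theta}\le\frac{4Y}{X_m}\le\frac{32a_k}{\ell_{k+1}^2}\le\ell_k .$$
Since $\omega\le1$, (2) yields $|\omega/\omega'-1|\le4\ell_k$, and so $|\log(\omega'/\omega)|\le5\ell_k$. With Step 1, this proves (E5) for $k+1$.

Next, $r'/r=1+\omega'J/X_m\in[\frac12,1]$. The upper bound in (E2) for $k+1$ follows from Step 1. The lower bound follows from (E2) when $k$ is even, and from (9) when $k$ is odd.

Finally, (2) with $h\le1/r$ and $\theta\ge ra_k/2$ gives $0<p'\le8/(r^2a_k)$. Since $\alpha_m\le\lambda_k\le a_k$,
$$c\alpha_mp'r'\le8c/r\le8c/R_k\le\ell_{k+2}^2 .$$
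This is (E4) for $k+1$. ∎

### B.4 Avoiding bad moves

Let $v_0=(2R_1,1)$ and $e=(1,0)$. We start the method on $F$ with the matrix
$$H^\circ=\beta(v_0v_0^T+ee^T),$$
which has $\|H^\circ\|\le\frac12$ and $\det H^\circ=\beta^2$. An initialization is *admissible* if
$$|u+\ell_0/2|\le\ell_0/4,\qquad |z|\le\tfrac12,\qquad \Gamma^{-1}\le\gamma_0\le\Gamma .$$
For such an initialization, (5) gives $|v_0^Tg-1|\le\ell_0$, and
$$p=\beta\,v_0^Tg,\qquad r=2R_1+\frac{G_0}{v_0^Tg}\in[2R_1,3R_1],\qquad\omega=\frac{\beta}{v_0^Tg}.$$
Since $\Gamma\le R_2$ and $6c\Gamma R_1^{-2}\le\ell_1^2$, this is an entry state for $S_0$.

**Lemma 9.** *Fix an admissible initialization, and let the $U_k$ be independent and uniform on $[1,2]$. The probability that a bad move ever occurs is at most $\ell_0$.*

**Proof.** Let $U$ range over all its possible values, and stop each run at its first bad move. Let $\mathcal E_k$ be the set of entry states for $S_k$ that occur, each recorded as a point, a matrix and a last rate. Let $\mathcal L_k$ be the set of $u$-coordinates of endpoints of long moves from $S_k$. These sets are deterministic, and $|\mathcal E_0|=1$.

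Fix a state in $\mathcal E_k$. The formula (4) does not involve $U$, so by Lemma 8 the short moves are the same in all runs through this state. Each later state in $S_k$, and the entry state for $S_{k+1}$, is determined by the list of rates of the long moves leading to it.

Each rate belongs to $\gamma_0c^{\mathbb Z}$ and gives a width in $[\ell_{k+1}^2/4,1]$. Given the earlier rates, it therefore has at most $1+\log_c(4\ell_{k+1}^{-2})\le\ell_{k+1}^{-1}$ possible values. The lists have length at most $\ell_{k+1}^{-2}$, so there are at most $\exp(\ell_{k+1}^{-3})$ of them. By induction,
$$\max\{|\mathcal L_k|,|\mathcal E_{k+1}|\}\le\exp\Big(\sum_{i\le k}\ell_{i+1}^{-3}\Big)\le\exp(2\ell_{k+1}^{-3}).$$

If the first bad move starts in $S_k$, then $b_{k+1}$ or $b_{k+2}$ is within $5\ell_{k+2}$ of $\mathcal L_k$. Each of these two variables has density at most $1/\ell_0$, because it contains the independent summand $-\ell_0U_0$. This event therefore has probability at most
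$$20\,\ell_0^{-1}\exp\big(2\ell_{k+1}^{-3}-\ell_{k+1}^{-4}\big)\le\ell_{k+1}.$$
Summing over $k$ completes the proof. ∎

### B.5 The counterexample

**Proof of Theorem 2.** First let $d=2$. Choose $\Gamma$ so that the event
$$\{\|x_0\|\le\Gamma,\ \Gamma^{-1}\le\gamma_0\le\Gamma\}$$
has probability at least $1-\epsilon/2$. Then choose $\ell_0\le\epsilon/2$ small enough for the lemmas above. Put $A=(H^\circ)^{1/2}$, take any $N\ge4\Gamma/\ell_0$, and define
$$\xi(x)=(-\ell_0/2,0)+Ax/N,\qquad f(x)=N^2\big(F(\xi(x))-\min F\big).$$
Since $\nabla^2f=A\nabla^2F\,A$ and $\|A\|^2\le\frac12$, Lemma 6 gives all the stated properties of $f$.

The map $(x,H)\mapsto(\xi(x),AHA)$ sends the run on $f$ started with $I$ to the run on $F$ started with $H^\circ$. It preserves learning rates, Armijo tests and comparisons of objective values. The values of $\rho$ on $f$ are $N^2$ times those on $F$.

On the event above, the initialization is admissible. Each iteration is a Borel function of the state and $U$. By Lemma 9 and Fubini's theorem, some fixed $U$ gives an admissible run with no bad move with probability at least $(1-\epsilon/2)(1-\ell_0)\ge1-\epsilon$.

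By Lemma 8, such a run passes through every strip, with $\rho>0$ at every move. Thus $u\downarrow b_\infty$, and $z$ decreases by at most $3\ell_0/R_0$ in total. The iterates converge, and by (4) the gradient of $F$ at the limit is $(0,1)$.

By (5), the total decrease in $F$ is at most $6\ell_0/R_0\le\ell_0$. The initial gap is at least $\frac12$, because $F\ge z\ge-\frac12$ at the start and $F(b_\infty,-1)=-1$. Hence $f(x_\infty)\ge(1-2\ell_0)f(x_0)\ge(1-\epsilon)f(x_0)$.

For $d>2$, add $\sum_{i\ge3}\big(W(\xi_i-1)+W(-\xi_i-1)\big)$ to $F$ and replace $H^\circ$ by $H^\circ\oplus\beta I$. The extra coordinates start where their partial derivatives vanish. They never move, and $H$ remains block diagonal.

Only Lemma 1 was used about the choice of rates, so the proof also covers warm-started backtracking. ∎

**Proof of Corollary 4.** Consider an admissible run on $F$ with $\tau=0$ and no bad move. Every move in the first $T$ iterations starts in some $S_k$ with $k\le T$ and has $\alpha\ge c^{-2T}/\Gamma$. By Steps 1 and 5 of Lemma 8, it has $\rho\ge\lambda_k(\alpha p)^2$.

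The value of $p$ is at least $\beta/2$ initially, and at least $1/(2\lambda_k)$ after a move within $S_k$. After a move out of $S_k$, (2) and $\theta\le1$ give $p'\ge h/4\ge\ell_{k+1}^2/(16R_{k+3})$. Hence these moves have $\rho\ge\rho_T$, for some $\rho_T>0$ that does not depend on $U$ or on the admissible initialization.

In the proof of Theorem 2, choose $N$ with $N^2\rho_T>\tau$ before choosing $U$. With probability at least $1-\epsilon$, the run with threshold $\tau$ then agrees for $T$ iterations with a run of the kind above. Along it,
$$\|\nabla f\|^2=N^2\,\nabla F^TH^\circ\nabla F\ge N^2\beta\,(v_0^T\nabla F)^2\ge N^2\beta/4.$$
We have $F\le1$ at the start and $F\ge z+W(-z-1)$ everywhere, so $0<f(x_0)\le C_0N^2$ for an absolute constant $C_0$. Take $\kappa=\beta/(4C_0)$. ∎

### B.6 Convergence

**Proof of Theorem 3.** A run that reaches a stationary point stays there. If the first claim fails, we therefore have $\|\nabla f(x_t)\|\ge\nu>0$ for all $t$, and there are infinitely many moves. For each move, write $q=g^THg$ and $\delta=\alpha q=|g^Ts|$. The Armijo test makes the values of $\delta$ summable.

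By $L$-smoothness, every rate up to $(1-\eta)/(L\|H\|)$ is safe. By Lemma 1,
$$\alpha=c\alpha^-\qquad\text{or}\qquad\alpha>\frac{1-\eta}{cL\|H\|}. \tag{10}$$
If there are finitely many updates, then $H$ is eventually constant. By (10), both $\alpha$ and $q$ are bounded away from zero, which contradicts $\delta\to0$. We may thus assume that there are infinitely many updates.

*Cases (a) and (b).* At updates, $\|y\|^2/\rho$ is bounded. In (a) this follows from $\rho>\tau$ and compactness of the sublevel set. In (b) it follows from $\|y\|^2\le L\rho$. In both cases, $\rho/\delta^2\to\infty$ along the updates.

Index the updates by $i$. Taking traces in (1) shows that, after $m$ updates,
$$\operatorname{tr}B+\sum_{i\le m}\nu^2/q_i\le Cm$$
for a constant $C$. The arithmetic–geometric mean inequality gives $\det B\le(Cm)^d$ and $\prod_{i\le m}q_i\ge(\nu^2/C)^m$. But (1) also gives
$$\det B=\prod_{i\le m}\frac{\rho_i}{\delta_i^2}\,q_i,$$
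which then grows faster than any exponential in $m$. This is a contradiction.

*Case (c).* An update sets $H=s/y\ge1/L$, so $q$ is bounded away from zero. A move in the second case of (10) has $\delta\ge(1-\eta)\nu^2/(cL)$, so there are only finitely many such moves. Then $\alpha\to\infty$, which again contradicts $\delta\to0$.

Finally, suppose $f$ is convex with minimizer $x^\star$. Then $f(x_t)\le\|\nabla f(x_t)\|\,\|x_t-x^\star\|$. The iterates are bounded and $f(x_t)$ is nonincreasing, so $f(x_t)\to0$. ∎
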